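# Sharp limits of second-order Kuhn-Tucker conditions with positive weights in multiobjective programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an efficient solution of a $C^2$ multiobjective problem with inequality constraints at which the second-order generalized Guignard constraint qualification holds for every critical direction. Suppose that the critical subspace has dimension $k$ and that the Hessians of the Lagrangians span an $r$-dimensional space of forms on it, $r\ge 2$. We prove that some multiplier with all objective weights positive has a Hessian of index at most $\lfloor k/2\rfloor+r-2$ there. The bound is attained for $r=2$ and every $k\ge2$, and a term of order $r$ is unavoidable. We also determine, up to one idle variable, which critical cones, weights and Hessians can occur. For $C^{2,\alpha}$ data with $\alpha<1$, Aghezzaf's necessary condition is the only restriction. For $C^{2,1}$ data there is exactly one more, and polynomial data impose no other.

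**Keywords:** Multiobjective programming, positive multipliers, second-order constraint qualification, index of a quadratic form, converse theorems

## 1. Introduction

Extending Kawasaki (1988) and Maeda (1994), Aghezzaf (1999) proved a second-order necessary condition for efficiency under a generalized Guignard constraint qualification (GGCQ). For each critical direction, it provides a multiplier that gives positive weight to every objective and whose Lagrangian has a nonnegative second derivative in that direction. Later papers vary the qualification, the solution concept or the smoothness; see Rizvi and Nasser (2006), Huy, Kim and Tuyen (2016), and Xiao, Tuyen, Yao and Wen (2017). Here we keep the hypotheses and ask how far the conclusion can be improved.

The first question is how many directions one multiplier can serve. It need not serve all of them, even in scalar problems under the Mangasarian-Fromovitz condition; see Anitescu (2000), and Andreani, Haeser, da Rosa and Silveira (2026) for additional assumptions that exclude this failure. If zero weights are allowed, the failure is limited. Some nonzero multiplier has a Hessian whose index is bounded in terms of the number of functions alone, Arutyunov (1998), Agrachev and Sachkov (2004).

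We show that no such bound holds for positive weights. With two quartic objectives and three sign constraints, every positive multiplier can have a Hessian that is negative definite on half of the critical subspace, in the sense of dimension. We also prove that one half is the worst case, up to a term linear in the number of functions.

The second question is whether the hypotheses restrict the weights and the Hessians on the critical cone in any other way. We answer it completely for restrictions that are insensitive to an idle variable. With Hölder continuous Hessians of exponent less than one, they do not. With Lipschitz continuous Hessians, they imply exactly one new condition. To our knowledge, neither question has been settled before.

Section 2 fixes the notation and recalls the results that we use. Section 3 contains the index bound, the new condition, and examples showing their sharpness. Section 4 contains the converse theorems.

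## 2. Preliminaries

Inequalities between vectors are componentwise, so $\lambda>0$ means that all components are positive. For a symmetric bilinear form $B$, we write $B(y)=B(y,y)$. The *index* of $B$ is the largest dimension of a subspace on which $B$ is negative definite. The class $C^{2,\alpha}$ consists of the $C^2$ functions whose Hessians are locally Hölder continuous with exponent $\alpha$.

For $C^2$ maps $f:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$, consider

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad x\in A=\{x\mid g(x)\le 0\}.$$

A point $\bar x\in A$ is *efficient* if no $x\in A$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. All derivatives below are taken at $\bar x$. Put $E=\{j\mid g_j(\bar x)=0\}$ and

$$Q^i=\{x\in A\mid f_{i'}(x)\le f_{i'}(\bar x)\text{ for all }i'\ne i\}.$$

The *critical cone* and the *critical subspace* are

$$C=\{y\mid \nabla f\,y=0,\ \nabla g_E\,y\le0\},\qquad V=C\cap(-C).$$

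For $y\in C$, let $K_2(y)$ be the set of solutions $z$ of

$$\begin{aligned}
&\nabla f_i\,z+\nabla^2f_i(y,y)\le0, && i=1,\dots,l,\\
&\nabla g_j\,z+\nabla^2g_j(y,y)\le0, && j\in E\text{ with }\nabla g_j\,y=0.
\end{aligned}$$

Let $T^i(y)$ be the set of $z$ such that $Q^i$ contains points $\bar x+ty+\frac12t^2z+o(t^2)$ for a sequence $t\to0^+$. Thus $T^i(0)$ is the tangent cone to $Q^i$.

DEFINITION 2.1 *An efficient solution $\bar x$ is called qualified if it satisfies the second-order (GGCQ) for all critical directions, that is,*

$$K_2(y)\subseteq\bigcap_{i=1}^l\overline{co}\,T^i(y)\qquad\text{for all }y\in C. \tag{1}$$

The *multipliers* form the polyhedral cone

$$M=\Big\{w=(\lambda,\mu)\ge0\ \Big|\ \sum_i\lambda_i\nabla f_i+\sum_j\mu_j\nabla g_j=0,\ \ \mu_j=0\text{ for }j\notin E\Big\}.$$

We call $w$ *positive* if $\lambda>0$, and we set $H_w=\sum_i\lambda_i\nabla^2f_i+\sum_j\mu_j\nabla^2g_j$. A direction $y\in C$ is *null* if $H_w(y)\le0$ for all $w\in M$. By Farkas' lemma, $y$ is null exactly when $K_2(y)\neq\emptyset$.

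THEOREM 2.1 (Aghezzaf, 1999, Theorem 3.2) *At a qualified solution, for every $y\in C$ there is a positive multiplier $w$ with $H_w(y)\ge0$.*

DEFINITION 2.2 *We write $k=\dim V$, and $r$ for the dimension of the span of the forms $H_w|_V$, $w\in M$. We denote by $\iota$ the least index of $H_w|_V$ over all positive multipliers $w$.*

Clearly $r\le l+|E|$. Put $\gamma(d)=0$ for $d\le2$ and $\gamma(d)=d-1$ for $d\ge3$. We use the following known fact.

*If a homogeneous quadratic map $\mathcal Q:\mathbb R^n\to\mathbb R^d$ is not onto, then $\xi\cdot\mathcal Q$ has index at most $\gamma(d)$ for some $\xi\ne0$.*

For $d\le 2$, this holds because the image is a convex cone, Dines (1941). For $d\ge3$, it follows from Theorem 20.3 of Agrachev and Sachkov (2004): if all these indices are at least $d$, then $\mathcal Q$ is locally open at $0$, and hence onto.

The next lemma is a form of the known index bounds. For two forms it is the lemma of Yuan (1990).

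LEMMA 2.1 *Let the forms $B_1,\dots,B_q$ on a finite-dimensional space span a space $W$ of dimension $d$. If $\max_jB_j(y)\ge0$ for all $y$, then some convex combination of them has index at most $\gamma(d)$.*

Proof. We may assume that $0$ is not a convex combination. Then some $c_0\in W^*$ is negative at every $B_j$. Let $c_1,\dots,c_p$ generate the cone $\{c\in W^*\mid c(B_j)\le0\text{ for all }j\}$. Define a quadratic map into $W^*$ by

$$\mathcal Q(y,u_1,\dots,u_p)(B)=B(y)-\sum_i|u_i|^2c_i(B),\qquad u_i\in\mathbb R^d.$$

It omits $c_0$, since otherwise all $B_j(y)$ would be negative for some $y$. Hence, for some nonzero $B\in W$, the displayed form has index at most $\gamma(d)<d$. This forces $c_i(B)\le0$ for all $i$, so $B$ is a nonnegative combination of the $B_j$. Its index is at most $\gamma(d)$. ■

Under the Cottle-type qualification of Aghezzaf (1999), every nonzero multiplier is positive. In that case Lemma 2.1, applied to the generators of $M$, gives $\iota\le\gamma(r)$ whatever the value of $k$.

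## 3. Further second-order necessary conditions

Under (1) alone, the correct bound is the following.

THEOREM 3.1 *Let $\bar x$ be a qualified solution of (P). If $r\le1$, then $\iota=0$. If $r\ge2$, then*

$$\iota\le\lfloor k/2\rfloor+r-2. \tag{2}$$

Proof. Let $\mathcal M=\{H_w|_V\mid w\in M\}$, and let $\mathcal M_+$ consist of the forms given by positive multipliers. Then $\mathcal M_++\mathcal M\subseteq\mathcal M_+$. We may assume that $0\notin\mathcal M_+$, since otherwise $\iota=0$. If $r\le1$, then $\mathcal M$ is a ray, and its generator is positive semidefinite by Theorem 2.1. From now on let $r\ge2$.

For a null direction $y\in V$, put $F(y)=\{B\in\mathcal M\mid B(y)=0\}$. This face of $\mathcal M$ meets $\mathcal M_+$ by Theorem 2.1. Hence its relative interior lies in $\mathcal M_+$, and in particular $F(y)$ is not a linear subspace.

Choose a null $y_0\in V$ for which $F=F(y_0)$ has the least possible dimension $d$. If $d=r$, take $y_0=0$. For $y\in V$ near $y_0$ we have

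$$B(y)\le0\ \text{ for all }B\in F\quad\Longrightarrow\quad B(y)=0\ \text{ for all }B\in F. \tag{3}$$

Indeed, the finitely many generators of $\mathcal M$ outside $F$ remain negative at $y$. So $y$ is null and $F(y)=\{B\in F\mid B(y)=0\}$. By minimality, this face equals $F$.

Let $V_0=\{v\in V\mid B(y_0,v)=0\text{ for all }B\in F\}$, and let $c\le d$ be its codimension in $V$. We claim that $c\le d-1$. Otherwise the map $y\mapsto(B\mapsto B(y))$ from $V$ to $(\operatorname{span}F)^*$ has a surjective derivative at $y_0$, so it takes all small values near $y_0$. Since $F$ is not a subspace, one such value is a nonzero functional that is nonpositive on $F$. This contradicts (3).

For $v\in V_0$ and $B\in F$ we have $B(y_0+\varepsilon v)=\varepsilon^2B(v)$. Therefore (3) holds for every $y\in V_0$.

Take $B_0$ in the relative interior of $F$. Let $N\subseteq V_0$ be a subspace of largest dimension on which $B_0$ is negative definite. Then $B_0\in\mathcal M_+$ is nonnegative on a subspace of dimension $k-c-\dim N$, so

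$$\iota\le c+\dim N. \tag{4}$$

Let $B_1,\dots,B_q$ generate $F$. For nonzero $v\in N$ we have $B_0(v)<0$, so (3) gives $\max_jB_j(v)>0$. By compactness of the unit sphere, there is $\varepsilon>0$ with $\max_j(B_j+\varepsilon B_0)\ge0$ on $N$. By Lemma 2.1, some convex combination of these forms has index at most $\gamma(d)$ on $N$. This combination belongs to $\mathcal M_+$, so

$$\iota\le k-\dim N+\gamma(d). \tag{5}$$

Adding (4) and (5) gives $2\iota\le k+c+\gamma(d)$. If $d=r$, then $c=0$ and $\gamma(r)\le2(r-2)$. If $d<r$, then $c+\gamma(d)\le2(d-1)\le2(r-2)$. In both cases (2) follows. ■

The next example attains (2). It is built on the classical pair of forms $u^2$, $uv$, whose joint range is not closed. The difficulty is to make (1) hold.

EXAMPLE 3.1 For $u,v\in\mathbb R^p$ and $a,b,c\in\mathbb R$, put

$$\Phi=a+b+u\cdot v,\qquad \Psi=|u|^2+|v|^4-(a-b)v_1,$$

and consider

$$\min\ (f_1,f_2)=(\Phi-\Psi-c,\ \Psi+c)\quad\text{s.t.}\quad a,b,c\ge0.$$

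*The origin is a qualified solution with $k=2p$, $r=2$ and $\iota=p$.*

Suppose that a feasible point has $f\le0$. Then $\Phi=f_1+f_2\le0$ and $\Psi\le0$, so

$$(a+b)|v|\ge|u|^2+|v|^4\ge2|u||v|^2.$$

If $v\ne0$, this gives $\Phi\ge(a+b)/2>0$, which is impossible. Hence $v=0$, and then $u=0$ and $a=b=c=0$. Thus the origin is efficient.

Here $C=V=\{a=b=c=0\}$. The multipliers are given by $0\le\lambda_1\le\lambda_2$ and $\mu=(\lambda_1,\lambda_1,\lambda_2-\lambda_1)$. For $y\in V$ with $(u,v)$-components $(\xi,\eta)$,

$$H_w(y)=2\lambda_1\,\xi\cdot\eta+2(\lambda_2-\lambda_1)|\xi|^2. \tag{6}$$

This form has index $p$ whenever $\lambda_1>0$.

It remains to check (1). The direction $y$ is null only if $\xi=0$, and then $K_2(y)=V$. Fix such a $y$ and a point $z\in V$. On the arc $ty+\frac12t^2z$, modified by setting $c=t^{5/2}$, we have $f_1=O(t^3)-t^{5/2}<0$. Hence $z\in T^2(y)$.

Let $e$ be the unit vector of the coordinate $v_1$, and let $\delta>0$ and $R>2|z|$. On each of the two arcs $ty+\frac12t^2(z\pm Re)$, for small $t$, the coordinate $v_1$ has constant sign and

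$$|v_1|\ge Rt^2/4,\qquad |u|^2+|v|^4\le(|z|^2+|\eta|^4+1)t^4.$$

Set $(a,b)=(\delta t^2,0)$ if $v_1>0$, and $(a,b)=(0,\delta t^2)$ otherwise. If $R$ is large, then $f_2<0$ on both modified arcs for small $t$. We obtain two points of $T^1(y)$ whose midpoint is within $2\delta$ of $z$. Thus $z\in\overline{co}\,T^1(y)$, and (1) holds.

Adjoining a variable on which no function depends gives $k=2p+1$ and $\iota=p$. So (2) is exact for $r=2$ and all $k\ge2$.

In this example the weights $\lambda=(0,1)$ make (6) positive semidefinite, so the whole loss is due to positivity. Moreover, a direction with $\xi=-\varepsilon\eta\neq 0$, $\varepsilon>0$, requires $\lambda_1\le\varepsilon\lambda_2$. Hence no compact set of positive multipliers suffices in Theorem 2.1.

We next show that Lipschitz continuous Hessians force a condition not contained in Theorem 2.1.

THEOREM 3.2 *Let $f$ and $g$ be of class $C^{2,1}$, let $\bar x$ be qualified, and let $y\in C$ be null. If $w\in M$ is not positive and $H_w(y)=0$, then*

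$$H_w(y,z)\le0\qquad\text{for all }z\in C.$$

Proof. Choose $i$ with $\lambda_i=0$. The function $L=\lambda\cdot(f-f(\bar x))+\mu\cdot g$ is nonpositive on $Q^i$, and both $L$ and $\nabla L$ vanish at $\bar x$. Hence there is $\kappa$ such that $H_w(x-\bar x)\le\kappa|x-\bar x|^3$ for all $x\in Q^i$ near $\bar x$.

Let $z'\in T^i(y)$. Substitute $x-\bar x=ty+\frac12t^2z'+o(t^2)$, divide by $t^3$, and pass to the limit. We get

$$H_w(y,z')\le\kappa|y|^3.$$

By (1), this inequality extends to all $z'\in K_2(y)$. Since $y$ is null, there is $z_0\in K_2(y)$, and $z_0+\theta z\in K_2(y)$ for all $z\in C$ and $\theta\ge0$. Letting $\theta\to\infty$ proves the claim. ■

COROLLARY 3.1 *Let $f$ and $g$ be of class $C^{2,1}$, let $\bar x$ be qualified, and let $E=\emptyset$. Then finitely many positive multipliers suffice in Theorem 2.1, and $\iota\le\gamma(r)$.*

Proof. Here $C=V$, and the positive multipliers form the relative interior of $M$. The case $\dim M=1$ is immediate. Otherwise, none of the generators $w^1,\dots,w^q$ of the extreme rays of $M$ is positive.

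Let $y$ be null. By Theorem 2.1, the linear function $w\mapsto H_w(y)$ attains its maximum $0$ in the relative interior of $M$, so it vanishes on $M$. By Theorem 3.2, $y$ then lies in the common kernel of the forms $H_{w^j}|_V$.

Thus $\max_jH_{w^j}>0$ on the unit sphere of a complement of this kernel in $V$. Fix a positive multiplier $w^0$. For small $\varepsilon>0$, the positive multipliers $w^j+\varepsilon w^0$ serve all directions of $V$. Lemma 2.1 now bounds $\iota$. ■

Both results fail for every Hölder exponent below one.

EXAMPLE 3.2 Let $0<\alpha<1$, $u,v\in\mathbb R^p$ and $a\in\mathbb R$. Put $\rho=|(u,v)|$ and $S=\sin\log\rho$. Minimize, without constraints, the $C^{2,\alpha}$ functions

$$f_1=a+u\cdot v+\rho^{2+\alpha}S,\qquad f_2=-a,\qquad f_3=|u|^2-av_1+\rho^{2+2\alpha}(\tfrac12-S)+3\rho^4,$$

extended by continuity to $\rho=0$. *The origin is a qualified solution with $k=2p$, $r=2$ and $\iota=p$.* For $C^{2,1}$ data with $r=2$, Corollary 3.1 would give $\iota=0$.

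Suppose that $f_1,f_2\le0$. If $\rho=0$, then $a=0$. If $\rho>0$, put $\beta=|u|/\rho^{1+\alpha}$ and $\theta=\rho^{1-\alpha}$. From $0\le a\le\rho^{2+\alpha}(\beta-S)$ we get $S\le\beta$ and

$$\frac{f_3}{\rho^{2+2\alpha}}\ge\beta^2-(\beta+1)\theta+\tfrac12-\beta+3\theta^2\ge\frac{11\beta^2-14\beta+5}{12}>0.$$

So the origin is efficient. We have $C=V=\{a=0\}$, the multipliers are given by $\lambda_1=\lambda_2$, and

$$H_w(y)=2\lambda_1\xi\cdot\eta+2\lambda_3|\xi|^2\qquad\text{for }y=(\xi,\eta,0).$$

Hence $\iota=p$. The null directions are those with $\xi=0$, and for them $K_2(y)=V$.

To check (1), first let $\xi=0$, $\eta\ne0$ and $z\in V$. Let $(u,v)$ follow the arc $ty+\frac12t^2z$, so that $\rho\sim t|\eta|$ and $|u|=O(t^2)$. Each of the values $S=\pm1$ occurs for arbitrarily small $t$. For such $t$, the point lies

- in $Q^1$ if $S=1$ and $a=0$;
- in $Q^2$ if $S=1$ and $a=-2\rho^{2+\alpha}$;
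- in $Q^3$ if $S=-1$ and $a=0$.

Thus $z\in T^i(y)$ for all $i$. These arcs also show that $(0,\eta,0)\in T^i(0)$ for all $\eta$ and $i$.

Now let $y=0$. The cone $T^3(0)$ contains all $(\xi,\eta,0)$ with $\xi\cdot\eta<0$, and the convex hull of these vectors is $V$. Given $\xi$, $\eta$ and $\delta>0$, straight rays show that

$$(\xi,\eta+Re_1,\delta)\in T^1(0),\qquad(\xi,\eta-Re_1,-\delta)\in T^2(0)$$

for large $R$. Adding $(0,\mp Re_1,0)$ and letting $\delta\to0$ completes the proof of (1). The multiplier $\lambda=(1,1,0)$ violates the conclusion of Theorem 3.2.

## 4. Converse theorems

We now show that Theorems 2.1 and 3.2 exhaust the restrictions on the weights and on the Hessians over the critical cone.

DEFINITION 4.1 *A second-order pair $(D,\Gamma)$ consists of a polyhedral cone $D\subseteq\mathbb R^p$ with nonempty interior and a polyhedral cone $\Gamma$ of pairs $(\lambda,H)$, where $\lambda\in\mathbb R^l$, $\lambda\ge0$, and $H$ is a symmetric bilinear form on $\mathbb R^p$. The pair of (P) at $\bar x$ is*

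$$\big(C,\ \{(\lambda,H_w|_{C-C})\mid w=(\lambda,\mu)\in M\}\big).$$

*A problem realizes $(D,\Gamma)$ if it has a qualified solution whose pair, in suitable linear coordinates on $C-C$, is $(D\times\mathbb R,\Gamma)$. Here the forms of $\Gamma$ are extended so as not to depend on the last coordinate, which we call idle.*

Call $y\in D$ *null* if $H(y)\le0$ for all $(\lambda,H)\in\Gamma$. The conclusions of Theorems 2.1 and 3.2 become:

**(S1)** For every $y\in D$, there is $(\lambda,H)\in\Gamma$ with $\lambda>0$ and $H(y)\ge0$.

**(S2)** If $y\in D$ is null, $(\lambda,H)\in\Gamma$, $H(y)=0$ and some $\lambda_i=0$, then $H(y,z)\le0$ for all $z\in D$.

THEOREM 4.1 *Let $(D,\Gamma)$ be a second-order pair, and let $0<\alpha<1$.*

(a) *If a $C^2$ problem realizes the pair, then (S1) holds. Conversely, if (S1) holds, then a $C^{2,\alpha}$ problem realizes it.*

(b) *If a $C^{2,1}$ problem realizes the pair, then (S1) and (S2) hold. Conversely, if both hold, then it is realized by a problem with linear objectives and polynomial constraints of degree at most three.*

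We first describe the construction. Let $(\lambda^j,H_j)$, $j=1,\dots,q$, be nonzero generators of $\Gamma$. The variables are

$$X=(x,s)\in\mathbb R^p\times\mathbb R,\qquad u\in\mathbb R^l,\qquad a^i,b^i\in\mathbb R^{p+1}\quad(i=1,\dots,l).$$

Let $\tau_i$ be the sum of all components of $a^i$ and $b^i$, and let $\sigma=\sum_i(a^i-b^i)$. Consider

$$\begin{aligned}
\min\quad&f=u+\tau\\
\text{s.t.}\quad&x\in D,\qquad a^i,b^i\ge0\ \ (i=1,\dots,l),\qquad g_0\le0,\\
&g_j=\tfrac12H_j(x)-\lambda^j\cdot u-\sigma\cdot X+h_j(X)\le0\ \ (j=1,\dots,q).
\end{aligned} \tag{7}$$

Here $D$ is described by nonzero linear inequalities, and the $h_j$ are $C^2$ functions with $h_j=o(|X|^2)$. The function $g_0$ either equals $-(f_1+\dots+f_l)^3$ or is a polynomial that is negative at the origin. In what follows, variables that are not mentioned are zero.

LEMMA 4.1 *Assume (S1). Then the pair of (7) at the origin is $(D\times\mathbb R,\Gamma)$. For a critical direction $Y=(y,s)$ with $y$ null,*

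$$K_2(Y)=(D+\mathbb Ry)\times\mathbb R. \tag{8}$$

*Moreover, (1) holds for $Y=0$.*

Proof. A critical direction satisfies $u=-\tau\le0$ and $\lambda^j\cdot u\ge0$ for all $j$. Since $\Gamma$ has an element with $\lambda>0$, we get $u=\tau=0$. So the critical cone is $D\times\mathbb R$.

Let $\mu_j$ be the multiplier of $g_j$. Stationarity in $u$ reads $\lambda=\sum_{j\ge1}\mu_j\lambda^j$. Stationarity in $a^i,b^i$ says that their sign constraints have multiplier $\lambda_i$. The multipliers of $x\in D$ vanish because $D$ has an interior point, and $g_0$ contributes nothing. Thus $\mu_1,\dots,\mu_q\ge0$ are arbitrary, and the Hessian on the $X$-space is $\sum_{j\ge1}\mu_jH_j$. This identifies the pair.

For an element of $K_2(Y)$, the defining inequalities are $x\in D+\mathbb Ry$, $a^i,b^i\ge0$, $u\le-\tau$, and $H_j(y)\le\lambda^j\cdot u$ for all $j$. By (S1), they imply $\lambda\cdot u\ge0$ for some $\lambda>0$. Hence $u=\tau=0$, which gives (8).

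Finally, fix $i$, $Z=(z,s)\in D\times\mathbb R$ and $\delta>0$. Let $e$ be the last unit vector of $\mathbb R^{p+1}$, and consider the two rays

$$X=t(Z+Re),\ a^i=t\delta e\qquad\text{and}\qquad X=t(Z-Re),\ b^i=t\delta e.$$

On both, $f_i>0$, the other objectives vanish, and for $j\ge 1$,

$$g_j=t^2\big(\tfrac12H_j(z)-\delta(R\pm s)\big)+o(t^2).$$

For large $R$, both directions therefore belong to $T^i(0)$. Their midpoint is within $\delta$ of $Z$. ■

Proof of Theorem 4.1. Necessity follows from Theorems 2.1 and 3.2.

For the converses, take $g_0=-(f_1+\dots+f_l)^3$ in (7). The origin then minimizes the sum of the objectives, so it is efficient. Take $h_j=-|X|^{2+\alpha}$ in case (a), and $h_j=0$ in case (b).

By Lemma 4.1, it remains to check (1) for $Y=(y,s)\ne0$ with $y$ null. Fix $i$, $\delta>0$ and $Z=(z,s')\in K_2(Y)$. Let $Y^+$ and $Y^-$ be the positive and negative parts of $Y$, and consider the arc

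$$X=tY+\tfrac12t^2Z,\qquad a^i=\delta t^2Y^+,\qquad b^i=\delta t^2Y^-,\qquad u_i=t^{5/2}.$$

For small $t$ we have $x\in D$ and $f_i>0$, while the other objectives vanish. Hence $g_0\le0$. For $j\ge1$,

$$g_j=\tfrac12t^2H_j(y)-\lambda^j_it^{5/2}+t^3\big(\tfrac12H_j(y,z)-\delta|Y|^2\big)+O(t^4)+h_j(X). \tag{9}$$

The first two terms are nonpositive. In case (a), the negative term $h_j(X)$ dominates the terms of order $t^3$, so $g_j<0$.

In case (b), $g_j<0$ if one of the first two terms is nonzero. If both vanish, then (S2) and $z\in D+\mathbb Ry$ give $H_j(y,z)\le0$. The coefficient of $t^3$ is then negative, and again $g_j<0$.

Thus the arc lies in $Q^i$ for small $t$. Letting $\delta\to0$ shows that $Z$ is in the closure of $T^i(Y)$. ■

The constraint $g_0$ used above is degenerate. We now show that the same pairs occur when the constraints satisfy the Mangasarian-Fromovitz condition, namely that $\nabla g_E\,v<0$ for some $v$. Under this condition $\lambda=0$ forces $\mu=0$, so the additional assumption on $\Gamma$ below is necessary.

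THEOREM 4.2 *Let $(D,\Gamma)$ satisfy (S1), and suppose that $(0,H)\in\Gamma$ only for $H=0$. Then the pair is realized by a $C^2$ problem whose constraints satisfy the Mangasarian-Fromovitz condition. If (S2) also holds, the problem can be chosen of class $C^3$.*

Proof. For $y\in D$ with $|y|\le1$ and for $\theta\ge0$, put

$$\varphi_i(y,\theta)=\max_j\{\tfrac12H_j(y)+\theta\lambda^j_i\}.$$

By (S1), $\varphi_i>0$ when $\theta>0$. We claim that there are $c>0$ and $\kappa\ge1$ with

$$\varphi_i(y,\theta)\ge c\,\theta\min(1,\theta)^\kappa\qquad\text{for all }i,y,\theta. \tag{10}$$

For $\theta\le1$ we use the Łojasiewicz inequality, Bochnak, Coste and Roy (1998, Corollary 2.6.7). It states that if $\varphi$ and $\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\varphi$ does, then $|\varphi|\ge c|\psi|^N$ for some $c,N>0$. We apply it with $\psi=\theta$. For $\theta\ge1$, the quotient $\varphi_i/\theta$ is a positive continuous function of $y$ and $1/\theta\in[0,1]$, so it has a positive lower bound. This proves (10).

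Choose $\varepsilon>0$ with $(3\kappa+2)\varepsilon<1$, and write $\rho=|X|$. If (S2) holds, let $\chi_1=\dots=\chi_l=0$. Otherwise, let $\chi_1,\dots,\chi_l$ be smooth periodic functions of $\log\rho$ with values in $[0,1]$ and disjoint supports, each attaining the value $1$. In (7) take

$$g_0=\rho^2-\rho_0^2,\qquad h_j=\rho^{3+\varepsilon}+\sum_i\chi_i\,(\lambda^j_i\rho^{2+\varepsilon}-\rho^{3-\varepsilon}),$$

where $\rho_0\in(0,1]$ is chosen below. These functions have the stated smoothness. Every $\lambda^j$ is nonzero, so a direction with $x\in\operatorname{int}D$ and $u,a^i,b^i>0$ verifies the Mangasarian-Fromovitz condition.

To prove efficiency, let a feasible point satisfy $f\le0$, that is, $u\le-\tau$. If $X=0$, then $\lambda^j\cdot u\ge0$ for all $j$, so $u=\tau=0$. Suppose that $\rho>0$. Put $\theta_i=(\tau_i+\chi_i\rho^{2+\varepsilon})/\rho^2$, and let $\theta=\theta_{i_0}$ be the largest of these numbers. The inequality $g_j\le0$ yields

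$$\tfrac12H_j(x)+\lambda^j_{i_0}\theta\rho^2+\rho^{3+\varepsilon}\le\sum_i(\rho\tau_i+\chi_i\rho^{3-\varepsilon})\le l\theta\rho^{3-2\varepsilon}.$$

Dividing by $\rho^2$ and maximizing over $j$, we obtain

$$\varphi_{i_0}(x/\rho,\theta)+\rho^{1+\varepsilon}\le l\theta\rho^{1-2\varepsilon}.$$

Hence $\theta\ge\rho^{3\varepsilon}/l$, and then (10) gives $c\,l^{-\kappa}\rho^{3\kappa\varepsilon}\le l\rho^{1-2\varepsilon}$. Since $3\kappa\varepsilon<1-2\varepsilon$, we can choose $\rho_0$ so that this fails for all $0<\rho\le\rho_0$. The origin is then efficient.

By Lemma 4.1, it remains to check (1) for $Y=(y,s)\ne0$ with $y$ null. If (S2) holds, then $h_j(X)=o(t^3)$ in (9), and the proof of Theorem 4.1(b) applies unchanged.

Otherwise, fix $i$ and $Z\in K_2(Y)$. Take $X=tY+\frac12t^2Z$ and $u_i=\rho^{2+\varepsilon}$ along a sequence $t\to0^+$ on which $\chi_i=1$. The objectives other than $f_i$ vanish, and for small $t$ and $j\ge 1$,

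$$g_j=\tfrac12t^2H_j(y)+O(t^3)-\rho^{3-\varepsilon}<0.$$

Hence $Z\in T^i(Y)$. ■

As an application, we show that the term $r-2$ in (2) cannot be replaced by any term that is $o(r)$.

COROLLARY 4.1 *For all integers $l,p,\nu\ge1$, some polynomial problem with $l$ objectives has a qualified solution with*

$$k=2p+3\nu+1,\qquad r\le5\nu+2,\qquad \iota\ge\frac k2+\frac{\nu-1}2.$$

Proof. By compactness, there are finitely many unit vectors $e\in\mathbb R^3$ such that the maximum of the forms $\frac32(e\cdot z)^2-|z|^2$ is positive for all $z\ne0$. Let $\mathcal B$ be the convex hull of these forms. Each member of $\mathcal B$ has matrix $\frac32G-I$, where $G$ is positive semidefinite with trace one. The second largest eigenvalue of $G$ is at most $\frac12$, so each member has index at least $2$. Since the trace is fixed, $\mathcal B$ has dimension at most $5$.

Let $D$ be the whole space of vectors $(u,v,z^1,\dots,z^\nu)$ with $u,v\in\mathbb R^p$ and $z^j\in\mathbb R^3$. Let $\Gamma$ be generated by the pairs

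$$\Big(0,\ |u|^2+\sum_jB_j(z^j)\Big),\qquad\Big((1,\dots,1),\ u\cdot v+\sum_jB_j(z^j)\Big),\qquad B_j\in\mathcal B.$$

If $(u,z)\ne0$, then a form of the first kind is positive at this direction. It stays positive after adding a small multiple of a form of the second kind. If $(u,z)=0$, then all forms vanish at the direction, and it lies in the kernel of every form of the first kind. Hence (S1) and (S2) hold.

The forms span a space of dimension at most $5\nu+2$. Every element of $\Gamma$ with $\lambda>0$ has index at least $p+2\nu$. Theorem 4.1(b) now gives the required problem. ■
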